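# Increment-based Sampling: An Optimal Quantum Algorithm for $\ell_p$ Regression with $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum algorithm can fit a regression model to $n$ observations in $d$ dimensions with far fewer than $n$ queries to the data. The standard method draws a subsample that preserves the loss at every parameter value. For the $\ell_p$ loss with $p>2$ this costs about $\sqrt n\,d^{p/4}$ queries, and the complexity of the regression problem itself has remained open. We propose *increment-based sampling*, which keeps a sequence of pilot estimates and draws an observation according to how much its fitted value has changed between two of them. For every fixed $p>2$, we prove that $(1+\varepsilon)$-approximate $\ell_p$ regression has quantum query complexity $\widetilde\Theta(\min\{n,\sqrt{nd}\,\varepsilon^{-1/4}\})$. The upper bound is polynomial in $p$, involves no condition number, and allows any convex constraint or nonnegative convex penalty. The same method gives the tight bound $\widetilde\Theta(\min\{n,\sqrt{nd/\varepsilon}\})$ for constrained logistic regression with logarithmically bounded predictions.

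## 1 Introduction

Subsampling is a basic tool for regression on tall data sets. A classical algorithm must still read $\Omega(n)$ rows to choose the subsample, because one row can determine the solution. Quantum search finds $m$ selected rows with about $\sqrt{nm}$ queries. For the $\ell_p$ loss with $p\le2$, a weighted subsample of $\widetilde O(d/\varepsilon^2)$ rows, called a *sparsifier*, preserves the loss everywhere. This leads to algorithms with $\widetilde O(\sqrt{nd}/\varepsilon)$ queries [4, 13, 16]. For $p>2$, a sparsifier needs about $d^{p/2}$ rows [12], so the cost of constructing one contains the factor $\sqrt n\,d^{p/4}$ [15]. The speedup then disappears unless $n$ exceeds $d^{p/2}$.

In this paper we solve the regression problem without constructing a sparsifier. We move a pilot estimate through about $\sqrt d$ short steps, each given by a weighted least-squares problem on a subsample. Drawing that subsample afresh would cost $\sqrt{nd}$ queries per step. We instead sample only the change in the weights. A window of $k$ steps needs about $k^2$ rows, and these take about $k\sqrt n$ queries to find. Thus all the steps together cost about as much as one least-squares sparsifier.

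Our main result is that, up to logarithmic factors, $\min\{n,\sqrt{nd}\,\varepsilon^{-1/4}\}$ queries are necessary and sufficient for every fixed $p>2$. This determines the dependence on $n$, $d$ and $\varepsilon$ jointly, and shows that regression is polynomially cheaper than sparsification. We also obtain matching bounds for the logistic loss, which in general has no sparsifier of sublinear size [14].

Section 2 describes the query model, Section 3 the algorithms, and Section 4 the guarantees. All proofs are in the Supplementary.

*Notation*: $\|\cdot\|$ is the Euclidean norm and $M^+$ is the pseudoinverse of $M$. For positive semidefinite matrices or nonnegative numbers, $\tilde M\approx M$ means $\frac12M\preceq\tilde M\preceq2M$. A tilde over $O$ or $\Theta$ hides factors polylogarithmic in $n$ and the other parameters. We assume $n\ge2d$ and $0<\varepsilon\le1$.

## 2 Problem Set-up

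Let $X\in\mathbb R^{n\times d}$ have rows $x_i^T$, and let $y\in\mathbb R^n$. We minimize
$$P(\beta)=F(\beta)+R(\beta),\qquad F(\beta)=\sum_{i=1}^n|y_i-x_i^T\beta|^p. \tag{1}$$
Here $R:\mathbb R^d\to[0,\infty]$ is a known convex function, which may encode a penalty or a constraint. Plain regression has $R=0$. We assume that $P$ attains a finite minimum $P^*=P(\beta^*)$. An *$\varepsilon$-solution* is an explicit vector $\beta$ with $P(\beta)\le(1+\varepsilon)P^*$.

The data have finite precision and are read through *row queries* $|i\rangle|w\rangle\mapsto|i\rangle|w\oplus(x_i,y_i)\rangle$. We count only these queries, and we require success with probability $2/3$. A quantity indexed by $i$ is *accessible* if it is a function of $(i,x_i,y_i)$ and of classical information obtained earlier. It can be queried with two row queries.

We use three known subroutines.

**(Q1) Search** (see [3]). Given an accessible set of at most $m$ indices, where $m\ge1$, one can list the set and read its rows with $\widetilde O(\sqrt{nm})$ queries.

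**(Q2) Spectral approximation** [4, Theorem 3.1]. Given an accessible $B\in\mathbb R^{n\times k}$, one can compute $\tilde Q\approx B^TB$ with $\widetilde O(\sqrt{nk})$ queries. The case $k=1$ gives $\hat F\approx F(\beta)$, and hence $\hat P:=\hat F+R(\beta)\approx P(\beta)$.

**(Q3) Mean estimation** [8, Theorem 3.4]. Given accessible $Y_1,\dots,Y_n\in\mathbb R^d$ and $k\ge1$, one can use $\widetilde O(k)$ queries to estimate $\frac1n\sum_iY_i$ with Euclidean error at most $k^{-1}\big(\frac dn\sum_i\|Y_i\|^2\big)^{1/2}$.

Each subroutine can be run with failure probability $\delta$ at a cost polylogarithmic in $1/\delta$. For (Q2), repeat it with approximation factor $2^{1/3}$ and keep an output that is within a factor $2^{2/3}$ of more than half of the outputs.

**Related Work.** Apers and Gribling [4] gave quantum algorithms for spectral approximation and Lewis weights. Song, Yin and Zhang [16] applied quantum leverage score sampling to least squares. Liu and Ji [13] extended the bound $\widetilde O(\sqrt{nd}/\varepsilon)$ to a class of losses of at most quadratic growth. Song, Woodruff and Zhang [15] constructed $\ell_p$ sparsifiers also for $p>2$.

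We use several earlier techniques. Iterative refinement for $\ell_p$ regression, with rough solutions obtained by averaging reweighted least-squares solutions, is due to Adil et al. [1]. Jambulapati, Liu and Sidford [9] combined it with Lewis weights and reduced the problem to $\widetilde O(d^{(p-2)/(3p-2)})$ linear systems. One spectral approximation per system would still exceed our bound by that factor. Our Lemma 1 is a coarse version of the weight iteration in [6, 9]. Dyadic update schedules are standard in robust interior point methods [11]. Zhu [18] scored observations by their gradient norms at a pilot estimate. Lemma 2 uses these scores after preconditioning, together with the separate treatment of large summands that [3] used for scalar sums. For the logistic loss we use the inequalities of Bach [5] and box-constrained steps as in [7].

## 3 Increment-based Sampling Algorithm

The central task is the following. We are given an accessible matrix $A$ with rows $a_i^T$, an exponent $q>2$, and a known convex set $\mathcal C$. If some $z^*\in\mathcal C$ has $\|Az^*\|_q\le1$, we must find $\bar z\in\mathcal C$ for which $\|A\bar z\|_q$ is not much larger.

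**Base weights.** Let $D=8d\lceil\log_22n\rceil$. We first compute accessible weights $\pi_i>0$ with $\sum_i\pi_i\le1$ such that
$$u_iu_i^T\preceq DM\ \text{ for all }i,\qquad\text{where } u_i=\pi_i^{-1/q}a_i,\quad M=\sum_i\pi_iu_iu_i^T. \tag{2}$$
Note that $\|Az\|_q^q=\sum_i\pi_i|u_i^Tz|^q$. Let $T$ be the least power of two with $T\ge\sqrt D$, and put
$$L=1+\log_2T,\qquad \Lambda=2qL^2,\qquad K=12\ln(4d/\delta).$$

**Sampling the increments.** The algorithm produces pilots $v_0=0,v_1,\dots,v_T$. Write $\psi_i(k)=|u_i^Tv_k|^{q/2}$. For an interval $I=[j,k]$ of length $|I|=k-j$, define
$$\Delta_{I,i}=|\psi_i(k)-\psi_i(j)|,\qquad \omega_{I,i}=\Delta_{I,i}^{\,2-4/q}\,\mathbf 1\{\Delta_{I,i}>1\},\qquad G_I=\sum_i\pi_i\omega_{I,i}u_iu_i^T. \tag{3}$$
The binary expansion of $k<T$ splits $[0,k]$ into at most $L-1$ consecutive intervals whose lengths are decreasing powers of two. Call this family $\mathcal I_k$, with $\mathcal I_0=\emptyset$. Every interval of $\mathcal I_k$ except the last also belongs to $\mathcal I_{k-1}$, so each step needs only one new subsample.

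> **Algorithm 1: Increment-based sampling**
>
> **Base weights:**
>
> (1) Compute $\pi$ satisfying (2), and $\tilde M\approx M$. Set $v_0=0$.
>
> **Sampling and updating**, for $k=0,\dots,T-1$:
>
> (2) If $k\ge1$, let $I$ be the last interval of $\mathcal I_k$. Put each $i$ in a set $S_I$ independently with probability $\theta_i=\min\{1,KD\pi_i\omega_{I,i}\}$. Form $\tilde G_I=\sum_{i\in S_I}\theta_i^{-1}\pi_i\omega_{I,i}u_iu_i^T$.
>
> (3) Let $H_k=\tilde M+\sum_{I\in\mathcal I_k}\tilde G_I$. Choose $z_k\in\mathcal C$ with $z_k^TH_kz_k\le2L$. If there is none, return FAIL.
>
> (4) Set $v_{k+1}=v_k+z_k/(\Lambda T)$.
>
> **Estimation:**
>
> (5) Return $\bar z=T^{-1}\sum_{k<T}z_k$.

*Remarks on Algorithm 1.* (a) In step (2) we draw fresh uniform numbers $\xi_i\in[0,1]$ and list $S_I=\{i:\xi_i<\theta_i\}$ by (Q1), with $m=2K|I|^2$. (b) Step (3) is a constrained least-squares problem with a known matrix, so it needs no queries. (c) Rows with small increments are omitted from $G_I$ because $M$ already accounts for them. This omission makes the subsample size quadratic in $|I|$.

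**Refining a rough solution.** Let $\beta$ be the current estimate and let $\nu>0$ bound $P(\beta)-P^*$. Write
$$E(z)=F(\beta+z)-F(\beta)-\nabla F(\beta)^Tz\ \ge0 .$$
A *local model* with parameters $q>2$, $\kappa\ge1$ and $V\ge1$ consists of accessible $A,B\in\mathbb R^{n\times d}$ and $c\in\mathbb R^n$. With $N(z)=\max\{\|Bz\|,\|Az\|_q\}$, it must satisfy:

- **(M1)** $E(z)\ge\nu$ whenever $N(z)=1$ and $R(\beta+z)<\infty$.
- **(M2)** $E(z)\le\kappa^2N(z)^2\nu$ whenever $N(z)\le1/\kappa$.
- **(M3)** $-\nabla F(\beta)=B^Tc$ and $\|c\|\le V\nu$.

The models and initial pilots for our two losses are given in Sections S.3 and S.4.

> **Algorithm 2: Regression**
>
> **Pilot estimate:**
>
> (1) Compute an initial $\beta$ and its estimate $\hat P$. Set $\nu=2\hat P$.
>
> **Refinement**, repeated in rounds:
>
> (2) Compute $\hat P$ at the current $\beta$. If $\nu\le\varepsilon\hat P/4$, return $\beta$.
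>
> (3) Form a local model. Compute $\tilde Q\approx B^TB$, and $\hat g$ such that $|(\hat g-B^Tc)^Tz|\le\frac\nu{16}\|Bz\|$ for all $z$.
>
> (4) Run Algorithm 1 on $A$, $q$ and
> $$\mathcal C=\{z:\ z^T\tilde Qz\le2,\ \ \hat g^Tz-R(\beta+z)+R(\beta)\ge3\nu/8\}.$$
>
> (5) If it returns FAIL, halve $\nu$. Otherwise replace $\beta$ by $\beta+\bar z/(8\kappa^2\Lambda^2)$.

## 4 Query Complexity Analysis

We begin with the guarantee for the sampling scheme (proved in Section S.2).

**Theorem 1.** *Algorithm 1 makes $\widetilde O(\sqrt{nd})$ queries. With probability $1-O((T+\log n)\delta)$, both of the following hold.*

*(i) If it returns $\bar z$, then $\bar z\in\mathcal C$ and $\|A\bar z\|_q\le\Lambda$.*

*(ii) If some $z^*\in\mathcal C$ has $\|Az^*\|_q\le1$, then it does not return FAIL.*

Theorem 1 loses a factor $\Lambda=O(q\log^2n)$, which refinement removes. This gives our main result (Section S.3).

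**Theorem 2.** *Let $p>2$.*

*(i) For every $R$, an $\varepsilon$-solution of (1) can be found with $\min\{n,\ \sqrt{nd}\,\varepsilon^{-1/4}\,\mathrm{poly}(p,\log n)\}$ row queries.*

*(ii) For $\varepsilon\le1/600$, every quantum algorithm needs $\Omega(\min\{n,\sqrt{nd}\,\varepsilon^{-1/4}\})$ row queries, even when $R=0$. The implied constant is absolute.*

*Remarks on Theorem 2.* (a) The bounds match up to logarithmic factors whenever $p\le\mathrm{polylog}\,n$. (b) No assumption is made on the rank or conditioning of $X$, or on a statistical model for $y$. (c) The next result shows that an algorithm which first constructs a sparsifier cannot attain part (i) (Section S.5).

**Proposition 1.** *Let $p>2$ and $d\ge2$, and suppose that $m=\lfloor\frac1{10}(d/(3p\ln d))^{p/2}\rfloor$ satisfies $4\le m\le n/2$. Computing a classical description of a function $\tilde F$ with $\tilde F(\beta)\approx\|X\beta\|_p^p$ for all $\beta$ takes $\Omega(\sqrt{nm})$ row queries.*

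Since $\Lambda$ is linear in $q$, Theorem 1 remains useful at $q=\log_2n$, where it controls the largest fitted value. This yields a second application (Section S.4).

**Theorem 3.** *In (1), replace $F$ by $\sum_i\ln(1+e^{-y_ix_i^T\beta})$, where $y_i=\pm1$. Suppose that $\|X\beta\|_\infty\le\rho$ whenever $R(\beta)<\infty$, for a known $\rho\ge1$.*

*(i) An $\varepsilon$-solution can be found with $\min\{n,\ \sqrt{nd/\varepsilon}\,\mathrm{poly}(\rho,\log n)\}$ row queries.*

*(ii) For $d\ge2$, $\rho=2+\ln(1000n)$ and $\varepsilon\le1/(200\rho)$, there is a box constraint under which $\Omega(\min\{n,\sqrt{nd/(\varepsilon\rho)}\})$ row queries are necessary.*

## 5 Conclusion

We have determined the quantum query complexity of $\ell_p$ regression for every fixed $p>2$, up to logarithmic factors. Letting the sample follow the pilot estimates replaces the factor $d^{p/4}$ of sparsification by $\sqrt d$. Three questions remain: the optimal gate complexity, the exact dependence on $p$, and whether the dependence on $\rho$ in Theorem 3 can be made logarithmic.

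## Supplementary: Technical Results

Statements about the outputs of (Q1)–(Q3) are made on the event that these calls succeed.

### S.1 Lemmas for proving the theorems

**Lemma 1.** *Weights satisfying (2) can be computed with $\widetilde O(\sqrt{nd})$ queries.*

*Proof.* Write $M(w)=\sum_iw_i^{1-2/q}a_ia_i^T$ and $J=\lceil\log_22n\rceil$. Start from $w_i^{(0)}=1/n$. For $t=0,\dots,J-1$, compute $\tilde M_t\approx M(w^{(t)})$ by (Q2) and define the accessible weights
$$w_i^{(t+1)}=(w_i^{(t)})^{1-2/q}\,a_i^T\tilde M_t^+a_i .$$
Nonzero rows keep positive weights, so the range of each of these matrices is the row space of $A$. The weight $w_i^{(t+1)}$ is at most twice the $i$th leverage score of the reweighted matrix. Hence $w_i^{(t+1)}\le2$ and $\sum_iw_i^{(t+1)}\le2d$.

Let $\bar w=\sum_{t<J}w^{(t)}$ and fix a nonzero row $a_i$. The $J$ ratios $w_i^{(t+1)}/w_i^{(t)}$ have product at most $2n\le2^J$, so one of them is at most $2$. For that $t$ we have $\bar w\ge w^{(t)}$ and $M(\bar w)\succeq\frac12\tilde M_t$. Therefore
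$$\bar w_i^{-2/q}a_i^TM(\bar w)^+a_i\le2(w_i^{(t)})^{-2/q}a_i^T\tilde M_t^+a_i\le4 .$$
Put $\pi=\bar w/(2dJ)$. Then $\pi_i>0$, $\sum_i\pi_i\le1$ and $M=M(\pi)$. Rescaling the last display gives $u_i^TM^+u_i\le8dJ=D$, which implies (2). ∎

**Lemma 2.** *Let $B$ and $c$ be accessible, let $\sigma\ge\|c\|$ be known, and let $0<\eta\le1$. With $\widetilde O(\sqrt{nd/\eta})$ queries one can compute $\hat g$ such that $|(\hat g-B^Tc)^Tz|\le\eta\sigma\|Bz\|$ for all $z$.*

*Proof.* Compute $\tilde Q\approx B^TB$. Let $b_i^T$ be the rows of $B$ and put $\gamma_i=c_i(\tilde Q^+)^{1/2}b_i$. Then $B^Tc=\tilde Q^{1/2}\sum_i\gamma_i$. By the Cauchy–Schwarz inequality,
$$\sum_i\|\gamma_i\|\le\sigma\sqrt{\operatorname{tr}(\tilde Q^+B^TB)}\le\sigma\sqrt{2d}=:Z .$$
Let $m=\lceil d/\eta\rceil$. At most $m$ indices have $\|\gamma_i\|>Z/m$. We list them by (Q1) and add their terms exactly.

For the other terms let $Y_i=n\gamma_i\mathbf 1\{\|\gamma_i\|\le Z/m\}$, so that $\frac1n\sum_i\|Y_i\|^2\le nZ^2/m$. By (Q3) with $k=2\sqrt{nm}$, we estimate their sum with error at most
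$$\frac{\sqrt d\,Z\sqrt{n/m}}{2\sqrt{nm}}=\frac{\sigma d}{\sqrt2\,m}\le\frac{\eta\sigma}{\sqrt2}.$$
Let $\hat\gamma$ be the resulting estimate of $\sum_i\gamma_i$, and set $\hat g=\tilde Q^{1/2}\hat\gamma$. The claim follows from $\|\tilde Q^{1/2}z\|\le\sqrt2\|Bz\|$. ∎

**Lemma 3.** *Let $p>2$, $\phi_r(t)=|r|^{p-2}t^2+|t|^p$ and $\mathcal E(r,t)=|r+t|^p-|r|^p-p|r|^{p-2}rt$. For all real $r,t$,*
$$\phi_r(t/8)\le\mathcal E(r,t)\le\phi_r(2pt).$$

*Proof.* Inequalities of this type appear in [1]. We derive the constants from
$$\mathcal E(r,t)=p(p-1)t^2\int_0^1(1-s)|r+st|^{p-2}\,ds .$$
The right side is at most $\frac{p^2}2t^2(|r|+|t|)^{p-2}$. If $|t|\le|r|/p$, this is at most $\frac e2p^2t^2|r|^{p-2}$. Otherwise $|r|+|t|\le2p|t|$, and it is at most $|2pt|^p$. This proves the upper bound.

If $|t|\le4|r|$, then $|r+st|^{p-2}\ge\frac12|r|^{p-2}$ for $s\le1/(8p)$. Integrating over this range gives $\mathcal E\ge\frac1{32}|r|^{p-2}t^2\ge\phi_r(t/8)$. If $|t|>4|r|$, then $|r+st|\ge|t|/4$ for $s\ge\frac12$. This gives $\mathcal E\ge\frac14t^2(|t|/4)^{p-2}\ge\phi_r(t/8)$. ∎

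For the lower bounds we use two known results.

*Adversary bound* [2, Theorem 6]. Consider a relation between two sets of inputs on which a function takes different values, such that each input has at least $k$ partners. Let $l_{s,i}$ count the partners of $s$ that differ from $s$ at position $i$. If $l_{s,i}\,l_{s',i}\le l$ whenever $s,s'$ are related and differ at $i$, then $\Omega(k/\sqrt l)$ queries are needed.

*Direct product theorem* [10, Theorem 1.1]. If a partial function on a finite alphabet has bounded-error quantum query complexity $Q$, then computing $k$ independent copies with success probability at least $0.9^k$ takes $\Omega(kQ)$ queries.

**Lemma 4.** *Let $m\le n_0/2$ be odd. Consider $k$ strings in $\{-1,0,1\}^{n_0}$, where string $j$ has exactly $m$ nonzero entries and sum $h_j\in\{\pm1\}$. Determining all but at most $k/100$ of the $h_j$, with probability $2/3$, takes $\Omega(k\sqrt{mn_0})$ quantum queries.*

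*Proof.* First take one string. Relate a string of sum $+1$ to each string obtained by changing one $+1$ to $0$ and one of the original zeros to $-1$. Every string of either sum has $k_0=\frac{m+1}2(n_0-m)$ partners. At a position where two related strings differ, the two counts are $n_0-m$ and $\frac{m+1}2$, with product $k_0$. The adversary bound gives $\Omega(\sqrt{k_0})=\Omega(\sqrt{mn_0})$.

If $k<100$, no mistakes are allowed, and this bound suffices. If $k\ge100$, there are at most $1.06^k$ subsets of size at most $k/100$. Flip the answers on a uniformly random such subset. All answers are then correct with probability at least $\frac23\,1.06^{-k}\ge0.9^k$, and the direct product theorem applies. ∎

### S.2 Proof of Theorem 1

Write $\|w\|_\pi^2=\sum_i\pi_iw_i^2$. We prove by induction that every completed iteration $k$ satisfies
$$\|\psi(k+1)-\psi(k)\|_\pi\le1/T. \tag{A.1}$$
Suppose that this holds for all earlier iterations. By the triangle inequality,
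$$\|\Delta_I\|_\pi\le|I|/T\le1\qquad\text{for all }I\in\mathcal I_k. \tag{A.2}$$

*The new subsample.* For $k\ge1$, condition on the past and let $I$ be the last interval of $\mathcal I_k$. The indicator in (3) gives $\omega_{I,i}\le\Delta_{I,i}^2$. Since $T^2\ge D$,
$$\sum_i\theta_i\le KD\|\Delta_I\|_\pi^2\le K|I|^2 .$$
By the Chernoff bound, $|S_I|\le2K|I|^2$ except with probability $e^{-K/3}\le\delta/2$. Thus (Q1) lists $S_I$.

The matrix Chernoff bound [17, Theorem 1.1] states the following. If $W$ is a sum of independent positive semidefinite $d\times d$ matrices, each at most $\mathbb EW/K$, then $\frac12\mathbb EW\preceq W\preceq\frac32\mathbb EW$ except with probability $2de^{-K/12}=\delta/2$.

Apply it to $W=M+\tilde G_I$, whose mean is $M+G_I$. When $0<\theta_i<1$, the $i$th summand is at most $u_iu_i^T/(KD)\preceq M/K$. The remaining summands are deterministic and can be split into small enough pieces. We obtain
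$$\tilde G_I\preceq\tfrac32G_I+\tfrac12M,\qquad G_I\preceq2\tilde G_I+M. \tag{A.3}$$
For the other intervals of $\mathcal I_k$, (A.3) was established in earlier iterations.

*Feasibility.* Suppose that $z^*\in\mathcal C$ and $\sum_i\pi_i|u_i^Tz^*|^q\le1$. Hölder's inequality with exponents $q/(q-2)$ and $q/2$, together with (A.2), gives
$$z^{*T}Mz^*\le1,\qquad z^{*T}G_Iz^*\le\Big(\sum_i\pi_i\Delta_{I,i}^2\Big)^{1-2/q}\le1 .$$
By (A.3), $z^{*T}H_kz^*\le2+2|\mathcal I_k|\le2L$. So in case (ii) this iteration does not return FAIL.

*The next increment.* Whether or not such a $z^*$ exists, suppose that $z_k$ is found. By (A.3),
$$M+\sum_{I\in\mathcal I_k}G_I\preceq LM+2\sum_{I\in\mathcal I_k}\tilde G_I\preceq2LH_k .$$
Consequently
$$\sum_i\pi_i\Big(1+\sum_{I\in\mathcal I_k}\omega_{I,i}\Big)(u_i^Tz_k)^2\le4L^2. \tag{A.4}$$
In particular $z_k^TMz_k\le4L^2$, and (2) gives
$$|u_i^T(v_{k+1}-v_k)|\le\frac{2L\sqrt D}{\Lambda T}\le\frac1q .$$
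By the mean value theorem and $(1+1/q)^{q-2}\le e$,
$$|\psi_i(k+1)-\psi_i(k)|^2\le\frac{q^2}4\Big(|u_i^Tv_k|+\frac1q\Big)^{q-2}\frac{(u_i^Tz_k)^2}{\Lambda^2T^2}\le\frac{eq^2}4\max\{1,\psi_i(k)\}^{2-4/q}\,\frac{(u_i^Tz_k)^2}{\Lambda^2T^2}.$$
Since $\psi_i(0)=0$, we have $\psi_i(k)\le\sum_{I\in\mathcal I_k}\Delta_{I,i}$. This sum has fewer than $L$ terms. Considering whether its largest term exceeds $1$ gives
$$\max\{1,\psi_i(k)\}^{2-4/q}\le L^2\Big(1+\sum_{I\in\mathcal I_k}\omega_{I,i}\Big).$$
Combining the last two displays with (A.4),
$$\|\psi(k+1)-\psi(k)\|_\pi^2\le\frac{eq^2L^4}{\Lambda^2T^2}=\frac e{4T^2}.$$
This proves (A.1) and completes the induction.

*The output.* By convexity, $\bar z\in\mathcal C$. By (A.1), $\|Av_T\|_q^q=\|\psi(T)\|_\pi^2\le1$. As $\bar z=\Lambda v_T$, part (i) follows. We have excluded $O(T+\log n)$ events, each of conditional probability at most $\delta$.

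*The cost.* Step (1) costs $\widetilde O(\sqrt{nd})$ by Lemma 1 and (Q2). An interval $I$ costs $\widetilde O(\sqrt n\,|I|)$. Sampled intervals of equal length do not overlap, and there are fewer than $L$ lengths. The total cost is therefore $\widetilde O(\sqrt n\,TL)=\widetilde O(\sqrt{nd})$. ∎

### S.3 Proof of Theorem 2

We first analyze Algorithm 2 for any nonnegative differentiable convex $F$ whose nonnegative summands are accessible.

**Lemma 5.** *Suppose that the initial pilot satisfies $P(\beta)\le\Gamma P^*$, where $\Gamma\ge2$. Suppose also that a local model with parameters $(q,\kappa,V)$ is available whenever $\nu>0$ and $F(\beta)\le8\nu/\varepsilon$. Then, with probability $2/3$, Algorithm 2 returns an $\varepsilon$-solution within $O(\kappa^2\Lambda^2\log(\Gamma/\varepsilon))$ rounds, each making $\widetilde O(\sqrt{ndV})$ queries.*

*Proof.* Step (3) uses Lemma 2 with $\sigma=V\nu$ and $\eta=1/(16V)$. With Theorem 1, this gives the cost of a round. We show that $P(\beta)-P^*\le\nu$ throughout. This holds initially.

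A round that passes step (2) has $\nu>\varepsilon P(\beta)/8$, so a local model is available. Define the concave function
$$\ell(z)=-\nabla F(\beta)^Tz-R(\beta+z)+R(\beta).$$
Then $\ell(0)=0$ and
$$P(\beta+z)-P(\beta)=E(z)-\ell(z). \tag{A.5}$$

Suppose that $P(\beta)-P^*>\nu/2$, and let $z^\circ=\beta^*-\beta$.

- If $N(z^\circ)\le1$, put $z^*=z^\circ$. Then (A.5) gives $\ell(z^*)>\nu/2$.
- Otherwise put $z^*=z^\circ/N(z^\circ)$. Convexity gives $P(\beta+z^*)\le P(\beta)$, so (A.5) and (M1) give $\ell(z^*)\ge\nu$.

In both cases $N(z^*)\le1$. Hence $z^{*T}\tilde Qz^*\le2$, and replacing the negative gradient by $\hat g$ changes $\ell(z^*)$ by at most $\nu/16$. Thus $z^*\in\mathcal C$ and $\|Az^*\|_q\le1$. By Theorem 1(ii), FAIL can occur only when $P(\beta)-P^*\le\nu/2$, so halving $\nu$ preserves the invariant.

Now suppose that $\bar z$ is returned. Since $\bar z\in\mathcal C$, we have $\|B\bar z\|\le2$. Hence $N(\bar z)\le\Lambda$ and $\ell(\bar z)\ge3\nu/8-\nu/8=\nu/4$. For $s=1/(8\kappa^2\Lambda^2)$ we have $N(s\bar z)\le1/\kappa$. By (M2) and the concavity of $\ell$,
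$$P(\beta+s\bar z)-P(\beta)\le\kappa^2s^2\Lambda^2\nu-\frac{s\nu}4=-\frac{\nu}{64\kappa^2\Lambda^2}.$$
The invariant is preserved, and at most $64\kappa^2\Lambda^2$ such rounds occur for each value of $\nu$.

Initially $\nu\le4\Gamma P^*$, and the algorithm stops once $\nu\le\varepsilon P^*/8$. In particular it stops immediately if $P^*=0$. This bounds the number of rounds. On stopping, $P(\beta)-P^*\le\varepsilon P(\beta)/2$, which implies $P(\beta)\le(1+\varepsilon)P^*$. Finally, choose $\delta$ small enough for a union bound over these rounds, and abort if their number is exceeded. ∎

**Upper bound.** If $\varepsilon<n^{-2}$, read all the data. Otherwise apply (Q2) to the matrix $[X,y]$. This gives a known quadratic function $W(\beta)\approx\|y-X\beta\|^2$. Since $\|r\|_p\le\|r\|\le\sqrt n\|r\|_p$,
$$2^{-p/2}P\le W^{p/2}+R\le(2n)^{p/2}P .$$
Take as the pilot any point where $W^{p/2}+R$ is at most twice its infimum. If the infimum is zero, then $P^*=0$ and it is attained at $\beta^*$, so such a point always exists. This gives $\Gamma=2(4n)^{p/2}$.

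For the local model, let $r_i=y_i-x_i^T\beta$ and $q=p$. Define the rows of $A$ and $B$ and the entries of $c$ by
$$a_i=\frac{x_i}{8\nu^{1/p}},\qquad b_i=\frac{|r_i|^{p/2-1}x_i}{8\sqrt\nu},\qquad c_i=8p\sqrt\nu\,|r_i|^{p/2-1}r_i .$$
Since $E(z)=\sum_i\mathcal E(r_i,-x_i^Tz)$, Lemma 3 gives
$$\|Bz\|^2+\|Az\|_p^p\le E(z)/\nu\le\|16pBz\|^2+\|16pAz\|_p^p .$$
The left inequality gives (M1). When $N(z)\le1/(16p)$, the right side is at most $512p^2N(z)^2$, which gives (M2) with $\kappa=23p$. Also $B^Tc=-\nabla F(\beta)$ and
$$\|c\|=8p\sqrt{\nu F(\beta)}\le23p\nu/\sqrt\varepsilon .$$
So (M3) holds with $V=23p/\sqrt\varepsilon$. Lemma 5 proves part (i).

**Lower bound.** Let $n_0=\lfloor n/d\rfloor$, and let $m$ be the largest odd integer not exceeding $\min\{n_0/2,(600\varepsilon)^{-1/2}\}$. Take $d$ strings as in Lemma 4. Encode a nonzero entry $s$ of string $j$ by the row $(\mathbf e_j,s)$, where $\mathbf e_j$ is the $j$th basis vector. All other rows are $(0,0)$. Then $F(\beta)=\sum_j\varphi(h_j\beta_j)$, where
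$$\varphi(t)=\tfrac{m+1}2|t-1|^p+\tfrac{m-1}2|t+1|^p .$$
We have $\varphi(0)=m$, $\varphi'(0)=-p$, and $\varphi''\le3mp^2$ on $[0,1/p]$. Hence $\varphi(t)\ge m$ for $t\le0$, while $\varphi(1/(3mp))\le m-1/(6m)$.

Each coordinate with $h_j\beta_j\le0$ therefore adds at least $1/(6m)$ to the excess loss. Since $P^*\le dm$, an $\varepsilon$-solution has at most $6\varepsilon dm^2\le d/100$ such coordinates. By Lemma 4, finding it takes
$$\Omega(d\sqrt{mn_0})=\Omega(\min\{n,\sqrt{nd}\,\varepsilon^{-1/4}\})$$
queries. ∎

### S.4 Proof of Theorem 3

Let $f(s)=\ln(1+e^s)$. Then $0<f'\le f$ and $|f'''|\le f''$. The second inequality gives $e^{-|t|}\le f''(s+t)/f''(s)\le e^{|t|}$. Integrating twice, as in [5],
$$\frac{t^2}{2+|t|}\le e^{-|t|}-1+|t|\le\frac{f(s+t)-f(s)-f'(s)t}{f''(s)}\le e^{|t|}-1-|t|. \tag{A.6}$$
The last expression is at most $t^2$ when $|t|\le1$.

**Upper bound.** As before, we may assume $\varepsilon\ge n^{-2}$. Choose a pilot with $R(\beta)\le\inf R+nf(-\rho)$. The right side is at most $P^*$. Since $f'\le f$, we also have $F(\beta)\le nf(\rho)\le e^{2\rho}nf(-\rho)$. Thus $\Gamma=1+e^{2\rho}$ suffices.

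Let $f_i,f_i',f_i''$ be the values of $f$ and its derivatives at $-y_ix_i^T\beta$. Set $q=\max\{3,\log_2n\}$ and
$$\tau_i=\frac{f_i''}{8\rho\nu}+\frac{f_i}{16\rho^2\hat F},\qquad a_i=\frac{x_i}{5\rho},\qquad b_i=\sqrt{\tau_i}\,x_i,\qquad c_i=\frac{y_if_i'}{\sqrt{\tau_i}} .$$

For (M1), let $R(\beta+z)<\infty$. Then $\|Xz\|_\infty\le2\rho$, so $\|Az\|_q\le4/5$. The second term of $\tau_i$ contributes at most $1/2$ in total to $\|Bz\|^2$. Hence $N(z)=1$ implies $\sum_if_i''(x_i^Tz)^2\ge4\rho\nu$, and (A.6) gives $E(z)\ge4\rho\nu/(2+2\rho)\ge\nu$.

For (M2), take $\kappa=5\rho$. If $N(z)\le1/\kappa$, then $\|Xz\|_\infty\le1$. By (A.6), $E(z)\le\sum_if_i''(x_i^Tz)^2\le8\rho\nu N(z)^2\le\kappa^2N(z)^2\nu$.

For (M3), we have $B^Tc=-\nabla F(\beta)$ and $\|c\|^2\le16\rho^2\hat F\sum_if_i\le32\rho^2F(\beta)^2$. So $V=46\rho/\varepsilon$ suffices. Lemma 5 proves part (i).

**Lower bound.** Put $k=d-1$, $n_0=\lfloor n/k\rfloor$ and $b=\rho-1$. Let $m$ be the largest odd integer not exceeding $\min\{n_0/2,1/(200\rho\varepsilon)\}$. Impose the constraint $\beta_d=b$ and $|\beta_j|\le1$ for $j\le k$.

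Take $k$ strings as in Lemma 4. Encode a nonzero entry $s$ of string $j$ by the row $(\mathbf e_d-s\mathbf e_j,-1)$. All other rows are $(\mathbf e_d,+1)$. Then $\|X\beta\|_\infty\le\rho$ on the feasible set. Using $f(t)=t+f(-t)$ and $f(-t)\le e^{-t}$,
$$0\le F(\beta)-\Big(kmb-\sum_{j\le k}h_j\beta_j\Big)\le ne^{1-b}=10^{-3}.$$
So $P^*\le kmb-k+10^{-3}$. If $l$ coordinates have $h_j\beta_j\le0$, then $F(\beta)\ge kmb-k+l$. For an $\varepsilon$-solution this forces $l\le10^{-3}+\varepsilon kmb\le k/100$. Lemma 4 gives the bound $\Omega(k\sqrt{mn_0})$, which proves part (ii). ∎

### S.5 Proof of Proposition 1

We use nearly orthogonal vectors, as in [12]. Apply Hoeffding's inequality to random vectors in $\{\pm d^{-1/2}\}^d$. It shows that there are unit vectors $w_1,\dots,w_m$ with
$$|w_j^Tw_l|^2\le\frac{6\ln m}d\le\frac{3p\ln d}d\qquad(j\ne l).$$
Form $m$ blocks of $\lfloor n/m\rfloor$ rows. In block $j$ at most one row equals $w_j$. All other rows are zero.

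If $w_j$ is present, then $\|Xw_j\|_p^p\ge1$. If it is absent, then $\|Xw_j\|_p^p\le1/10$ by the choice of $m$. Thus $\tilde F$ solves $m$ independent search problems, each of quantum query complexity $\Omega(\sqrt{n/m})$. Since $2/3\ge0.9^m$, the direct product theorem gives $\Omega(\sqrt{nm})$. ∎

## References

[1] D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.

[2] A. Ambainis. Quantum lower bounds by quantum arguments. *Journal of Computer and System Sciences*, 2002.

[3] J. van Apeldoorn, S. Gribling, and H. Nieuwboer. Basic quantum subroutines: finding multiple marked elements and summing numbers. *Quantum*, 2024.

[4] S. Apers and S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.

[5] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

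[6] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019.

[7] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*, 2017.

[8] A. Cornelissen, Y. Hamoudi, and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.

[9] A. Jambulapati, Y. P. Liu, and A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. *STOC*, 2022.

[10] T. Lee and J. Roland. A strong direct product theorem for quantum query complexity. *Computational Complexity*, 2013.

[11] Y. T. Lee and S. S. Vempala. Tutorial on the robust interior point method. arXiv preprint, 2021.

[12] Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM Journal on Computing*, 2021.

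[13] C. Liu and Z. Ji. Accelerating regression tasks with quantum algorithms. arXiv:2509.24757.

[14] A. Munteanu, C. Schwiegelshohn, C. Sohler, and D. P. Woodruff. On coresets for logistic regression. *NeurIPS*, 2018.

[15] Z. Song, D. P. Woodruff, and L. Zhang. Sublinear time quantum sensitivity sampling. arXiv preprint, 2025.

[16] Z. Song, J. Yin, and R. Zhang. Revisiting quantum algorithms for linear regressions: quadratic speedups without data-dependent parameters. arXiv preprint, 2023.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[18] R. Zhu. Gradient-based sampling: an adaptive importance sampling for least-squares. *NIPS*, 2016.
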